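# A Short Proof for Learning Mixtures of Gaussians with a Maximum-a-posteriori Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the estimation of a mixture of $k$ spherical Gaussians in $\mathbb R^d$ by a learner who may ask which component is the most probable source of a sample. Mahalanabis showed that, under a logarithmic separation condition, the parameters can be learned with a number of questions that does not depend on the accuracy. We give a short proof of this theorem, with smaller constants. No labeling rule makes fewer mistakes than the oracle, so it is enough to analyze the nearest-centre rule, whose mistakes lie in half-spaces. The only estimates needed are a one-dimensional Gaussian tail bound and one application of the Chernoff bound.

## 1 Introduction

A maximum-a-posteriori (MAP) oracle takes a sample from a mixture and names the component with the largest posterior probability. [Mahalanabis 11] introduced this model and gave a two-phase algorithm for spherical Gaussians. The first phase estimates the mixture from samples labeled by the oracle. The second labels fresh samples by the posterior of the estimated mixture, and estimates again.

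That proof has two laborious parts. One controls the region where one estimated density exceeds another. When the variances differ this region has a quadric boundary, and its mass is bounded through an integral involving three Gaussians (Lemmas 6, 7 and 9 there). The other compares, in $L_1$, each component with the law of the points carrying its label, and then follows the error through several empirical quantiles (Lemma 10 and equations (27)–(33) there).

We remove the first part altogether. In the second phase we give each sample the label of the nearest estimated centre, and the error of this rule is bounded by one-dimensional tails. The same bound covers the oracle, because MAP has the smallest error of all rules. We replace the second part by counting the labeled points in a few fixed sets. The proof of the theorem therefore never forms a likelihood ratio or conditions on a label. A short supplement, which is not needed for the theorem, shows that our lemmas also certify the original algorithm with its original sample sizes.

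The ingredients are known. The two phases and the median-based estimator come from [Mahalanabis 11], which contains the only earlier proof of the theorem that we know. The optimality of the Bayes rule [Devroye 96] and the stability of medians under contamination [Huber 64] are classical. Half-space bounds for nearest-centre labels are standard in clustering [Lu 16], and have also been used to bound the Bayes error [Serov 26, Proposition 4.5].

Two later works are particularly close. [Jana 23] alternate nearest-centre labels with coordinatewise medians, and our estimate of the centres amounts to two rounds of their method on fresh samples. Their analysis allows adversarial outliers but assumes a separation growing like $\sqrt d$. [Kwon 20] obtain error bounds of the form (3) below by running EM from a warm start, which they prepare with one nearest-centre step. Their separation does not involve $d$ or $\varepsilon$, but it does involve $\max_i\sigma_i/\min_i\sigma_i$, and their proof needs both a population and a finite-sample analysis of EM. Our contribution is the short route from the standard ingredients to the full theorem.

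Section 2 describes the model and states the theorem. Section 3 contains the proofs, and Section 4 comments on what they use.

## 2 Summary of Contributions

### 2.1 The Oracle Model

Let $N_i$ denote both the Gaussian measure on $\mathbb R^d$ with mean $u_i$ and covariance $\sigma_i^2I_d$, and its density. The unknown mixture is $\mu=\sum_{i=1}^k w_iN_i$, where $\sum_iw_i=1$ and $w_{min}=\min_i w_i>0$. The learner draws independent samples from $\mu$, and for any sample $x$ may request

$$\mathrm{MAP}(x)=\operatorname*{argmax}_i\; w_iN_i(x). \tag{1}$$

Throughout, ties go to the smallest index. As in [Mahalanabis 11], the algorithm is given $k$ and its sample sizes.

### 2.2 Mixture of Gaussians

Fix $0<\varepsilon<\frac1{10}$ and $0<\delta<\frac12$, and put

$$L=\ln\frac{4k(d+2)}{\delta},\qquad \eta=\frac{\varepsilon\, w_{min}}{60\sqrt d}.$$

**Theorem 1** ([Mahalanabis 11, Theorem 1]). *There is an algorithm with the following guarantee for all $d$ and $k$. Suppose that*

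$$\forall\, i\ne j,\quad \frac{\|u_i-u_j\|}{\sqrt{\sigma_i^2+\sigma_j^2}}\ \ge\ 30\sqrt{\ln\frac{144\sqrt d}{\varepsilon}+\frac32\ln\frac1{w_{min}}}. \tag{2}$$

*Then the algorithm uses at most $2\times10^6\,dL/(w_{min}\varepsilon^2)$ samples and at most $10^6\,dL/w_{min}$ calls to MAP, and with probability at least $1-\delta$ its output satisfies*

$$\forall\, i,\quad \|\hat u_i-u_i\|\le\varepsilon\sigma_i,\qquad |\hat\sigma_i-\sigma_i|\le\frac{\varepsilon}{\sqrt d}\sigma_i,\qquad |\hat w_i-w_i|\le\varepsilon w_i. \tag{3}$$

We prove this as Theorem 6, which has a weaker separation condition and smaller constants in both counts. Proposition 7 recovers the algorithm-specific form, [Mahalanabis 11, Theorem 11].

## 3 Detailed Results

### 3.1 Notations and Auxiliary Lemmas

Let $G$ be a standard normal variable, and let $\rho=0.674\ldots$ be the median of $|G|$. We use two textbook inequalities.

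**Fact 2.** *(a) For $a\ge0$, $\Pr[G\ge a]\le e^{-a^2/2}$.*

*(b) (Chernoff bound, see [Dubhashi 09].) If $Y$ is binomial with parameters $n,p$, and $0<s\le p$, then $\Pr[\,|Y/n-p|>s\,]\le2e^{-ns^2/(3p)}$.*

**Definition 3.** A mixture has *gap* $\Delta$ if $\|u_i-u_j\|\ge\Delta\max\{\sigma_i,\sigma_j\}$ for all $i\neq j$.

Condition (2) implies gap $30\sqrt{\ln(1/\eta)}$.

Generate a sample by choosing a hidden index $Z$ with $\Pr[Z=i]=w_i$ and then drawing $X$ from $N_Z$. A *rule* is a measurable map $h:\mathbb R^d\to\{1,\dots,k\}$, and its error is

$$\mathrm{err}(h)=\Pr[h(X)\ne Z]=1-\int w_{h(x)}N_{h(x)}(x)\,dx .$$

MAP maximizes the integrand at every point, so

$$\mathrm{err}(\mathrm{MAP})\le \mathrm{err}(h)\quad\text{for every rule } h. \tag{4}$$

This lets one lemma control the labels in both phases.

**Lemma 4.** *Let $\mu$ have gap $\Delta\ge4$, and let $\|c_i-u_i\|\le\sigma_i$ for all $i$. Then the nearest-centre rule $h(x)=\operatorname{argmin}_i\|x-c_i\|$ has error at most $ke^{-\Delta^2/32}$. The same bound holds for MAP.*

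**Proof.** Fix $i\ne j$ and let $D=\|u_i-u_j\|$. The points $c_i$ and $c_j$ are within $D/4$ of $u_i$ and $u_j$ respectively. By the triangle inequality,

$$\|x-u_i\|<D/4\quad\Longrightarrow\quad\|x-c_i\|<D/2<\|x-c_j\|.$$

Hence the half-space $\{x:\|x-c_j\|\le\|x-c_i\|\}$, which contains every point labeled $j$, lies at distance at least $D/4\ge\Delta\sigma_i/4$ from $u_i$. Its $N_i$-measure is at most $\Pr[G\ge\Delta/4]\le e^{-\Delta^2/32}$. Sum over $j\ne i$ and average over $i$ with weights $w_i$. For MAP, take $c_i=u_i$ and use (4). ■

### 3.2 Learning Algorithm and Analysis

The subroutine is the estimator of [Mahalanabis 11]. Apart from the sample sizes, the main algorithm differs from the one there only in the rule used in phase 2.

> **Subroutine 1: Estimate$(h,n)$**
>
> Draw $n$ fresh samples, and let $S_i$ be the set of those with $h(x)=i$. For each $i$ return
> $$\tilde u_{il}=\operatorname*{median}_{x\in S_i}x_l\ \ (1\le l\le d),\qquad \tilde\sigma_i=\frac1\rho\operatorname*{median}_{x\in S_i}|x_1-\tilde u_{i1}|,\qquad \tilde w_i=\frac{|S_i|}{n}.$$
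> If $S_i$ is empty, choose $\tilde u_i$ and $\tilde\sigma_i$ arbitrarily.

> **Algorithm 2**, with sample sizes $m,m'$
>
> 1. Let $\{(\bar u_i,\bar\sigma_i,\bar w_i)\}_i=$ Estimate$(\mathrm{MAP},m)$.
> 2. Return $\{(\hat u_i,\hat\sigma_i,\hat w_i)\}_i=$ Estimate$(h,m')$, where $h(x)=\operatorname{argmin}_i\|x-\bar u_i\|$.

We first show that the subroutine works with any rule of small error. All we need about medians is that if more than half of a list is at most $a$, then so is its median, and likewise for "at least".

**Lemma 5.** *Let $0<t\le1$, let $h$ be a fixed rule with $\mathrm{err}(h)\le tw_{min}/60$, and let $n\ge1400L/(w_{min}t^2)$. With probability at least $1-\delta/2$, the output of Estimate$(h,n)$ satisfies*

$$\forall\, i,\quad\|\tilde u_i-u_i\|\le t\sqrt d\,\sigma_i,\qquad|\tilde\sigma_i-\sigma_i|\le t\sigma_i,\qquad|\tilde w_i-w_i|\le tw_i .$$

**Proof.** Fix $i$. Translating and rescaling, we may assume $u_i=0$ and $\sigma_i=1$. Consider the $2d+2$ *test sets*

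$$\{x_l\le t/3\},\quad\{x_l\ge-t/3\}\quad(1\le l\le d),\qquad\{|x_1|\le\rho+t/3\},\quad\{|x_1|\ge\rho-t/3\}.$$

At $t=0$ each would have $N_i$-measure $\frac12$. The density of $G$ on $[-\frac13,\frac13]$ and the density of $|G|$ on $[0,\rho+\frac13]$ both exceed $\frac38$. So each test set has measure greater than $\frac12+\frac t8$.

Let $B$ be a test set or $\mathbb R^d$. The count $|S_i\cap B|$ is binomial with success probability $p=\Pr[h(X)=i,\ X\in B]$. Replacing $h(X)$ by $Z$ changes this probability by at most $\mathrm{err}(h)$, so

$$|p-w_iN_i(B)|\le tw_i/60 .$$

In particular $\frac{29}{60}w_i\le p\le\frac{61}{60}w_i$. Apply Fact 2(b) with $s=tw_i/15$. Since $\frac1{60}+\frac1{15}=\frac1{12}$, we get

$$\left|\frac{|S_i\cap B|}{nw_i}-N_i(B)\right|\le\frac t{12} \tag{5}$$

except with probability $2e^{-nw_it^2/700}\le2e^{-2L}$. The total over all $i$ and $B$ is at most $2k(2d+3)e^{-2L}\le\delta e^{-L}\le\delta/2$. Assume from now on that (5) always holds.

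For $B=\mathbb R^d$, (5) gives the bound on $\tilde w_i$. For a test set $B$ it gives

$$\frac{|S_i\cap B|}{nw_i}>\frac12+\frac t8-\frac t{12}=\frac12\Big(1+\frac t{12}\Big)\ge\frac12\cdot\frac{|S_i|}{nw_i}.$$

Thus every test set contains more than half of $S_i$.

The first $2d$ test sets now give $|\tilde u_{il}|\le t/3$ for all $l$, and hence the bound on $\tilde u_i$. In particular, $|x_1-\tilde u_{i1}|$ differs from $|x_1|$ by at most $t/3$. The last two test sets therefore give $|\rho\tilde\sigma_i-\rho|\le 2t/3\le\rho t$. ■

The main theorem follows by using this lemma twice.

**Theorem 6.** *Let $\mu$ have gap $8\sqrt{\ln(1/\eta)}$. Run Algorithm 2 with*

$$m=\left\lceil\frac{1400\,dL}{w_{min}}\right\rceil,\qquad m'=\left\lceil\frac{1400\,dL}{w_{min}\varepsilon^2}\right\rceil .$$

*It uses $m+m'$ samples and $m$ calls to MAP, and (3) holds with probability at least $1-\delta$.*

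**Proof.** Since $k\le1/w_{min}\le1/\eta$, the error bound in Lemma 4 is $k\eta^2\le\eta$.

In particular $\mathrm{err}(\mathrm{MAP})\le\eta$, so Lemma 5 applies to phase 1 with $t=1/\sqrt d$. With probability at least $1-\delta/2$, we have $\|\bar u_i-u_i\|\le\sigma_i$ for all $i$.

Fix any such outcome of phase 1. The rule $h$ of phase 2 is then fixed, and $\mathrm{err}(h)\le\eta$ by Lemma 4. The samples of phase 2 are fresh, so Lemma 5 with $t=\varepsilon/\sqrt d$ gives (3) except with probability $\delta/2$. ■

Condition (2) implies the gap required here, and $m+m'$ and $m$ are within the stated budgets. This completes the proof of Theorem 1.

### 3.3 Supplement: the Original Algorithm

Let $\bar\mu=\sum_i\bar w_i\bar N_i$ be the mixture estimated in phase 1. The algorithm of [Mahalanabis 11] runs phase 2 with the rule $g(x)=\operatorname{argmax}_i\bar w_i\bar N_i(x)$. This is the MAP rule of $\bar\mu$, so Lemma 4 bounds its error under $\bar\mu$. The standard Cauchy–Schwarz change of measure transfers the bound to $\mu$.

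**Proposition 7.** *Assume (2), and run Algorithm 2 with $g$ in place of $h$. If $m\ge 1.4\times10^5\,dL/w_{min}$ and $m'\ge1400\,dL/(w_{min}\varepsilon^2)$, then (3) holds with probability at least $1-\delta$.*

This contains [Mahalanabis 11, Theorem 11], where the two constants are $10^6$ and $2000$.

**Proof.** Apply Lemma 5 to phase 1 with $t=1/(10\sqrt d)$, and fix an outcome satisfying its conclusion. As in Theorem 6, it suffices to show that $\mathrm{err}(g)\le\eta$.

The mixture $\mu$ has gap $\Delta=30\sqrt{\ln(1/\eta)}$, so $\bar\mu$ has gap $(\Delta-0.2)/1.1\ge\Delta/2$. By Lemma 4, the error of $g$ under $\bar\mu$ is at most $k\eta^{225/32}\le\eta^6$. Cauchy–Schwarz on the set $\{(x,i):g(x)\ne i\}$ gives

$$\mathrm{err}(g)^2\le\eta^6\sum_i\frac{w_i^2}{\bar w_i}\int\frac{N_i^2}{\bar N_i}. \tag{6}$$

Put $r=\bar\sigma_i^2/\sigma_i^2$ and $v=\|\bar u_i-u_i\|/\sigma_i$. Then $|r-1|\le0.21/\sqrt d$, $\,2r-1\ge0.62$ and $v\le0.1$. Completing the square in each coordinate,

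$$\int\frac{N_i^2}{\bar N_i}=\Big(1+\frac{(r-1)^2}{2r-1}\Big)^{d/2}e^{v^2/(2r-1)}\le\exp\frac{d(r-1)^2/2+v^2}{2r-1}<1.1 .$$

Since $\bar w_i\ge0.9w_i$, the sum in (6) is less than $2$. Hence $\mathrm{err}(g)\le\sqrt2\,\eta^3\le\eta$. ■

## 4 Conclusion

Theorem 1 rests on two facts: nearest-centre labels are rarely wrong, and medians tolerate rare mistakes. The oracle enters only through its error probability. Theorem 6 therefore remains true if MAP is replaced by any fixed rule with error at most $w_{min}/(60\sqrt d)$, which covers one kind of imperfect oracle. As in the original theorem, the separation grows with $1/\varepsilon$, because the bias caused by wrong labels is bounded and never corrected. It would be interesting to find an equally short argument that removes this dependence, as the EM analysis of [Kwon 20] does in its setting.
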